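# Regression with Massart Noise in Every Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Park and Tzamos showed that linear functions and ReLUs can be recovered exactly in polynomial time, under very weak distributional assumptions, when an adversary controls a random minority of the labels. We ask what happens when the adversary controls random cells of the whole data table, covariates included. We give a polynomial-time algorithm, for linear functions and for ReLUs, that tolerates corrupted covariates in a constant fraction of the rows. For independent cell noise in dimension $d$, it raises the tolerable rate from $O(\log d/d^2)$ to order $1/d$.

For linear functions we also locate the thresholds. Suppose every hyperplane through the origin misses at least a $\rho$ fraction of the covariate distribution, and let $c$ be the expected number of corruptible cells per row. Up to factors $1+O(\rho)$, exact recovery takes polynomial time for $c<\rho$, is possible but NP-hard for $\rho<c<2\rho$, and is impossible for $c>2\rho$.

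## 1 Introduction

Efficient algorithms for regression with a constant fraction of arbitrary outliers rely on strong assumptions about the covariates [KKM18, IK22]. Diakonikolas, Park and Tzamos [DPT21] showed that these assumptions can be dropped under *Massart noise*, where the corruptible labels are chosen at random and only their new values are adversarial. Their algorithms put the covariates in radial-isotropic position and then use the $\ell_1$-loss.

This approach trusts the covariates completely. In a table of measurements, however, the label column need not be the only unreliable one. This leads to our question:

> *How much Massart noise can exact, distribution-free regression tolerate if the noise may strike any cell of the table?*

**Definition 1.1 (Cellwise Massart Noise).** Let $n=d+1$, and let $\pi$ be a distribution on subsets of $[n]$. Independently for $i=1,\dots,m$, draw $x_i\sim\mathcal D$ and an independent set $S_i\sim\pi$. The *clean row* is $z_i=(x_i,f(x_i))$, where $f$ is the target function. An adversary sees all the pairs $(z_i,S_i)$ and chooses rows $\tilde z_i$ that agree with $z_i$ outside $S_i$. The learner receives only the $\tilde z_i$.

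The model of [DPT21] is the case where $S=\{n\}$ with probability $\eta$ and $S=\emptyset$ otherwise. Our main example is *independent cell noise*, where $S$ contains each index independently with probability $\eta$.

The learner knows $\pi$ and can sample from it. Upper bounds on the cell rates suffice, because the adversary may leave cells unchanged. The coordinates of the target vector $w^*$ and of the observed rows are rationals with numerators and denominators bounded by $2^b$. To *recover* $w^*$ means to output it exactly with probability at least $9/10$.

### 1.1 Main Results

Call $\mathcal D$ *$\rho$-spread* if $\Pr[v\cdot x=0]\le 1-\rho$ for every $v\ne0$. This is the assumption used for linear regression in [DPT21]. Put
$$\alpha=\Pr[S=\emptyset],\qquad \mu=\mathbb E|S|,\qquad \mu_x=\mathbb E\big[|S|\,\mathbf 1\{S\not\subseteq\{n\}\}\big],\qquad \kappa=\frac{1-\rho}{\rho}.$$

**Theorem 1.2 (Exact Recovery of Linear Functions).** *Let $f(x)=w^*\cdot x$, let $\mathcal D$ be $\rho$-spread, and suppose that*
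$$\gamma:=\alpha-\mu-\kappa\mu_x>0 .$$
*Then $w^*$ can be recovered from $\tilde O(d^3/(\rho\gamma^2))$ rows in time $\mathrm{poly}(d,b,1/\rho,1/\gamma)$.*

For label noise, $\mu_x=0$ and $\gamma=1-2\eta$. The theorem then specializes to Theorem 1.2 of [DPT21], with the same sample bound.

Suppose instead that, with probability $\eta$, the adversary receives one random cell of a row. Then every $\eta<1/2$ is still tolerated once $\rho$ is close enough to $1$. The constant $1/2$ is optimal by Proposition 4.2.

For independent cell noise and small $\rho$, the algorithm reaches the limit of efficient computation, including the leading constant.

**Theorem 1.3 (Thresholds).** *Fix $\rho\in(0,1)$ and $c>0$, and let $d$ be large. Consider linear regression over $\rho$-spread distributions, with independent cell noise of rate $\eta=c/(d+1)$.*

- *(a) If $ce^c<\rho$, then $w^*$ can be recovered from $\tilde O(d^3)$ rows in time $\mathrm{poly}(d,b)$.*
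- *(b) If $c>\rho/(1-\rho)$, then no $\mathrm{poly}(d,b)$-time algorithm recovers $w^*$, unless $\mathrm{NP}=\mathrm{RP}$.*
- *(c) If $c\le 2\rho/(1+6\rho)$, then an inefficient estimator recovers $w^*$ from $O(d)$ rows.*
- *(d) If $c\ge\ln2$, or if $\rho<1/2$ and $c>2\rho/(1-2\rho)$, then no number of rows bounded in terms of $d$ suffices.*

The ranges in (b) and (c) overlap for every $\rho<1/8$. As $\rho\to0$, the computational threshold is asymptotic to $\rho$ and the statistical threshold to $2\rho$. As $\rho\to1$ our bounds do not meet: the algorithm works for $c<0.567$, and recovery is impossible for $c\ge\ln2\approx0.693$.

The algorithm extends to ReLUs. Let $\nu=\mathbb E[(|S|+1)\mathbf 1\{n\in S\}]$.

**Theorem 1.4 (Exact Recovery of ReLUs).** *Let $f(x)=\max(0,w^*\cdot x)$. Suppose that $\Pr[w^*\cdot x>0]\ge\lambda$ and that $\mathcal D$ conditioned on this event is $\rho$-spread. If*
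$$\gamma:=\alpha-\mu-\kappa\mu_x-\frac{3\nu}{\rho\lambda}>0,$$
*then $w^*$ can be recovered from $\tilde O(d^3/(\rho\lambda\gamma^2))$ rows in time $\mathrm{poly}(d,b,1/\rho,1/\lambda,1/\gamma)$.*

For independent cell noise with $c\le1$ we have $\nu=O(1/d)$. Hence, for fixed $\lambda$, ReLUs are recoverable throughout the range of Theorem 1.3(a). This result is incomparable with the ReLU theorem of [DPT21]. It allows corrupted covariates and constrains only the target's halfspace, but it needs a label noise rate of $O(\rho\lambda)$.

### 1.2 Technical Overview

**Why radial isotropy is not enough.** Suppose the clean covariates lie very close to the hyperplane $\sum_jx_j=0$. Changing any one cell can move a point far from it. If many more than a $1/d$ fraction of the rows are changed, they can supply almost all the variance in the normal direction, even in radial-isotropic position. They then decide the fit in that direction.

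**Imitating the adversary.** A corrupted row lies in the span of its clean row and the coordinate axes in $S$. We know neither of these. But if we take an observed row and draw a fresh set $T\sim\pi$, then with probability $\alpha$ we get a span with the same law. Averaging the projectors onto these spans bounds what the adversary can contribute to the second moment of the normalized rows.

We subtract this bound from the observed second moment. The result is nonpositive in the direction normal to the true hyperplane. Its trace is at least $1-\mu/\alpha$, after any linear change of coordinates.

**Rescaling.** Such a matrix lets us shrink the volume of an ellipsoid containing $(w^*,-1)$. Eventually the ellipsoid certifies that some observed row satisfies the true equation. We project that row out and repeat.

**Hardness.** The row $e_j$ asserts that coordinate $j$ of the normal vector is zero. Above the threshold, the adversary can forge each false assertion as often as each true one occurs. What remains is the problem of finding a sparse vector in a subspace. The spread condition requires that vector to be far sparser than every other, so we prove NP-hardness under this uniqueness promise.

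### 1.3 Related Work

**Distribution-free recovery.** The closest work is [DPT21], which uses the Forster decomposition of [DKT21]. The distribution-free guarantees we know for corrupted covariates treat each affected row as an arbitrary outlier. The algorithms of Hardt and Moitra [HM13] and Tyler's estimator [Tyl87, Zha16, LZ26] recover a hyperplane, under general-position assumptions, with an outlier fraction of about $1/d$. Random sampling [FB81] runs in polynomial time up to a fraction $O(\log d/d)$, which is a cell rate of $O(\log d/d^2)$.

Our update is a Tyler–Forster rescaling step [Tyl87, For02] with a subtracted correction. Its determinant analysis follows a standard pattern, as in [DV08].

**Comparison of noise models.** Independent cellwise contamination was introduced in [AVYZ09]; see [HRR26] for a survey. For worst-case cell positions, [RR23] bounds the breakdown value of exact-fit regression estimators by about $1/(d+1)$, and [DDKLP25] studies optimal error under Gaussian covariates. Robust PCA also allows arbitrary values at random positions [CLMW11, CJSC13]. Those results concern incoherent matrices of low rank, whereas our clean table has corank one.

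**Sparse vectors.** Fitting linear equations with outliers is NP-hard without a uniqueness promise [GR09]. Over finite fields, decoding slightly beyond half the minimum distance is hard [DMS03]. Our reduction uses the idea of Austrin and Khot [AK14] that matrices of rank at least two in a tensor code are heavy. It also follows Bhattiprolu, Guruswami, Lee and Ren [BGLR25] in realizing this idea over the reals with the kernel of a random matrix. We add isolation [MVV87], and use symmetric tensor powers to amplify the gap between the sparsest vector and all others.

## 2 Linear Regression with Cellwise Massart Noise

Let $r=(w^*,-1)$ and $H=r^\perp$. Clean rows lie in $H$, and $e_n\notin H$. The algorithm maintains a subspace $K\subseteq H$ and a positive definite matrix $G$. Let $\Pi$ be the orthogonal projector onto $K^\perp$. For $z\in\mathbb R^n$ and $T\subseteq[n]$, define
$$P(z,T)=\text{the orthogonal projector onto }G^{-1/2}\,\Pi\,\mathrm{span}(z,\ e_j:j\in T).$$
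Write $P(z)=P(z,\emptyset)$ and $u=G^{1/2}r/\|G^{1/2}r\|$. We use three facts.

- **(P1)** If $\tilde z$ agrees with $z$ outside $T$, then $P(\tilde z)\preceq P(z,T)$.
- **(P2)** $P(z,T)-P(z)$ is positive semidefinite with trace at most $|T|$. If $z\notin K$, then $\operatorname{tr}P(z)=1$.
- **(P3)** If $z\in H$, then $P(z)u=0$.

The first two follow from inclusions of subspaces. The third holds because $\Pi r=r$, so that $u\cdot G^{-1/2}\Pi z$ is a multiple of $r\cdot z$.

### 2.1 Warm-up: The Population Inequality

Suppose for the moment that $K=0$, that no row is zero, and that the observed rows are i.i.d. Let $T\sim\pi$ be independent of them. Then
$$\mathbb E\,u^\top P(\tilde z)u\ \le\ \mathbb E\,u^\top P(z,S)u\ =\ \mathbb E\,u^\top\big(P(z,T)-P(z)\big)u\ \le\ \frac1\alpha\,\mathbb E\,u^\top\big(P(\tilde z,T)-P(\tilde z)\big)u .$$
The first step is (P1) and the second is (P3). The third restricts a nonnegative expectation to the event $S=\emptyset$, on which $\tilde z=z$.

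Thus the observable matrix $\mathbb E P(\tilde z)-\alpha^{-1}\mathbb E[P(\tilde z,T)-P(\tilde z)]$ is nonpositive at $u$. By (P2), its trace is at least $1-\mu/\alpha$.

### 2.2 The General Case: Proof of Theorem 1.2

Let $A_K=\{z:z\notin K+\mathbb Re_n\}$ and $I=\{i:\tilde z_i\in A_K\}$. Define $B=B_+-B_-$, where
$$B_+=\frac1{|I|}\sum_{i\in I}P(\tilde z_i),$$
$$B_-=\frac{1+\gamma/2}{\alpha}\ \mathbb E_{T\sim\pi}\Big[\frac1{|I|}\sum_{i\in I}\big(P(\tilde z_i,T)-P(\tilde z_i)\big)+\kappa\,\mathbf 1\{T\not\subseteq\{n\}\}\,P(0,T)\Big].\tag{1}$$
The last term accounts for clean rows in $K$ that the adversary moves into $A_K$. Set
$$\tau=\frac{\gamma}{16n},\qquad s=\frac\gamma{32},\qquad\delta=\frac{8^{-bn}}n .$$

**Algorithm 1: Recovery by corrected rescaling**

1. Set $K\gets0$.
2. While $\dim K<d$:
   - (a) Compute $\Pi$ and $I$, and set $G\gets\mathrm{Id}$.
   - (b) While $(\Pi\tilde z_i)^\top G^{-1}\Pi\tilde z_i>\delta^2$ for all $i\in I$, set
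   $$G\gets(1-3s\tau)G+s\,G^{1/2}(B_+-\tilde B_-)G^{1/2}+E .$$
   - (c) Add to $K$ a row $\tilde z_i$, $i\in I$, that violates the condition in (b).
3. Return the vector $w$ with $(w,-1)\perp K$.

Here $\tilde B_-$ is (1) with the expectation replaced by an average over fresh draws of $T$, enough to make $\|\tilde B_--B_-\|\le\tau$. The term $E$ is for rounding. We add $(s\tau/2)\mathrm{Id}$ and round the entries to a fixed grid of spacing at most $s\tau/(2n)$, so that $0\preceq E\preceq s\tau\,\mathrm{Id}$.

No square roots are needed. If the columns of $Z$ are a basis of $\Pi\,\mathrm{span}(z,e_j:j\in T)$, then
$$G^{1/2}P(z,T)G^{1/2}=Z(Z^\top G^{-1}Z)^{-1}Z^\top.\tag{2}$$

**Lemma 2.1 (Sufficient Condition for Recovery).** *Suppose that, for every subspace $K\subsetneq H$ and every $G\succ0$,*
$$I\neq\emptyset,\qquad\operatorname{tr}B\ge\gamma/2,\qquad u^\top Bu\le\tau.\tag{$\star$}$$
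*If all the estimates $\tilde B_-$ are accurate, then Algorithm 1 returns $w^*$ after $\mathrm{poly}(n,b,1/\gamma)$ updates.*

*Proof.* Consider one pass through step 2, and assume inductively that $K\subsetneq H$.

We first show that $r^\top Gr\le\|r\|^2$ throughout. This holds initially. Since $u^\top(B_+-\tilde B_-)u\le2\tau$, the updated matrix $G'$ satisfies
$$r^\top G'r\le(1-s\tau)\,r^\top Gr+s\tau\|r\|^2\le\|r\|^2 .$$

Next, put $C=B_+-\tilde B_--3\tau\,\mathrm{Id}$. Then $\operatorname{tr}C\ge\gamma/2-4n\tau=\gamma/4$, and
$$\|C\|_F\le\operatorname{tr}B_++\operatorname{tr}\tilde B_-+3n\tau\le2 .$$
Hence $G'\succeq G^{1/2}(\mathrm{Id}+sC)G^{1/2}\succ0$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\ln\det G'-\ln\det G\ge s\gamma/4-4s^2=\gamma^2/256 .$$

On the other hand, (2) and the loop condition give
$$\operatorname{tr}G'\le\operatorname{tr}G+\max_i\|\tilde z_i\|^2/\delta^2+1\le\operatorname{tr}G+2^{O(bn)} .$$
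After $t$ updates, the AM–GM inequality yields $e^{t\gamma^2/(256n)}\le1+t\,2^{O(bn)}$. So the loop stops after polynomially many updates. The trace bound and the grid keep the bit length of $G$ polynomial.

For the row chosen in (c), Cauchy–Schwarz gives
$$|r\cdot\tilde z_i|=|r\cdot\Pi\tilde z_i|\le\delta\sqrt{r^\top Gr}\le\delta\|r\|<4^{-bn}.$$
The rational number $r\cdot\tilde z_i$ has denominator at most $4^{bn}$, so it is zero. Thus $K$ gains a dimension and stays inside $H$. After $d$ passes, $K=H$. ∎

To establish $(\star)$ we need a uniform convergence bound, proved in Appendix A. Write $g(z,T)=u^\top P(z,T)u\in[0,1]$. Let $\hat{\mathbb E}$ denote the average over the pairs $(z_i,S_i)$, which the adversary cannot influence.

**Lemma 2.2 (Uniform Convergence).** *Consider the functions of $(z,S)$ of the forms $\chi$, $\ \chi\cdot g(z,S)$ and $\chi\cdot g(z,T)$. Here $K\subsetneq H$, $G\succ0$ and $T\subseteq[n]$ are arbitrary, and $\chi$ is the indicator of any Boolean combination of the conditions*
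$$z\in K,\quad z\in K+\mathbb Re_n,\quad z_n>0,\quad S=\emptyset,\quad S\subseteq\{n\},\quad n\in S .$$
*For $\theta,p\in(0,1/2)$, a sample of size $\tilde O(n^2/(\theta^2p))$ ensures, with probability $0.95$, that every such function $h$ satisfies $|\hat{\mathbb E}h-\mathbb Eh|\le\theta(\mathbb Eh+p)$.*

*Proof of Theorem 1.2.* Since $\alpha>\mu\ge1-\alpha$, we have $\alpha>1/2$. Apply Lemma 2.2 with $\theta=\gamma/200$ and $p=\rho/(2n)$. This gives the stated sample size. We verify $(\star)$ for arbitrary $K\subsetneq H$ and $G\succ0$.

A clean row lies in $A_K$ exactly when it lies outside $K$. The first $d$ coordinates of the vectors in $K$ form a proper subspace of $\mathbb R^d$. Hence $q:=\Pr[z\in A_K]\ge\rho$ and $\Pr[z\in K]\le\kappa q$. Counting only the rows with $S_i=\emptyset$,
$$|I|/m\ge(1-\theta)\alpha q-\theta p\ge(1-2\theta)\alpha q\ge\rho/3.\tag{3}$$
By (P2), $\operatorname{tr}B_+=1$ and
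$$\operatorname{tr}B_-\le(1+\gamma/2)\frac{\mu+\kappa\mu_x}{\alpha}\le(1+\gamma/2)(1-\gamma)\le1-\gamma/2 .$$

It remains to bound $u^\top Bu$. Define
$$F=\mathbb E\big[\mathbf 1\{z\in A_K\}g(z,S)\big]+\kappa q\,\mathbb E\big[\mathbf 1\{S\not\subseteq\{n\}\}g(0,S)\big].$$
Let $i\in I$. By (P1), $u^\top P(\tilde z_i)u\le g(z_i,S_i)$. Either $z_i\in A_K$, or else $z_i\in K$ and $S_i\not\subseteq\{n\}$. In the second case $g(z_i,S_i)=g(0,S_i)$. Lemma 2.2 therefore gives
$$\frac{|I|}m\,u^\top B_+u\le(1+\theta)F+\theta p.\tag{4}$$

For $B_-$, fix $T$ and keep only the terms with $S_i=\emptyset$. By (P2), (P3) and Lemma 2.2,
$$\begin{aligned}\frac1m\sum_{i\in I}u^\top\big(P(\tilde z_i,T)-P(\tilde z_i)\big)u&\ge\hat{\mathbb E}\big[\mathbf 1\{S=\emptyset,\ z\in A_K\}g(z,T)\big]\\&\ge(1-\theta)\alpha\,\mathbb E\big[\mathbf 1\{z\in A_K\}g(z,T)\big]-\theta p .\end{aligned}$$
Average over $T$, and use (3) for the last term of (1). This gives
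$$\frac{|I|}m\,u^\top B_-u\ge(1+\gamma/2)(1-2\theta)F-3\theta p\ge(1+\theta)F-3\theta p.\tag{5}$$
By (3)–(5), $u^\top Bu\le12\theta p/\rho\le\tau$. So $(\star)$ holds.

Finally, the random matrix averaged in (1) has norm $O(1/\rho)$. By Chebyshev's inequality, polynomially many draws per update make all the estimates $\tilde B_-$ accurate with probability $0.95$. Lemma 2.1 completes the proof. ∎

## 3 ReLU Regression with Cellwise Massart Noise

A clean row with a positive label lies in $H$, so we work with such rows. The new difficulty is that the adversary can give a positive label to an inactive row. It can do so only when $n\in S$, and we imitate this move as well.

*Proof of Theorem 1.4.* Run Algorithm 1 with $A_K=\{z:z\notin K+\mathbb Re_n,\ z_n>0\}$. Inside the expectation in (1), add the term
$$\frac{\mathbf 1\{n\in T\}}{|I|}\sum_{i=1}^mP(\tilde z_i,T).\tag{6}$$
Lemma 2.1 holds unchanged. Apply Lemma 2.2 with $\theta=\gamma/200$ and $p=\rho\lambda/(2n)$.

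Now $q=\Pr[z\in A_K]\ge\rho\lambda$ and $\Pr[z_n>0,\ z\in K]\le\kappa q$. As in (3), $|I|/m\ge(1-2\theta)\alpha q\ge\rho\lambda/3$. The expected trace of (6) is therefore at most $3\nu/(\rho\lambda)$. With the present $\gamma$, we again get $\operatorname{tr}B_-\le1-\gamma/2$.

An index $i\in I$ falls into one of three cases:

- $z_i\in A_K$;
- $z_i\in K$ has a positive label, and $S_i\not\subseteq\{n\}$;
- $z_i$ has label zero, and $n\in S_i$.

So (4) holds with $F$ replaced by $F+F_0$, where $F_0=\mathbb E[\mathbf 1\{z_n=0,\ n\in S\}g(z,S)]$.

In (6), keep only the rows with $S_i=\emptyset$ and label zero. Lemma 2.2 gives
$$\mathbb E_T\ \frac{\mathbf 1\{n\in T\}}m\sum_{i=1}^mg(\tilde z_i,T)\ge(1-\theta)\alpha F_0-\theta p .$$
Hence (5) holds with $F+F_0$ in place of $F$ and $6\theta p$ in place of $3\theta p$. It follows that $u^\top Bu\le21\theta p/(\rho\lambda)\le\tau$, which proves $(\star)$.

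The matrices averaged to form $\tilde B_-$ have norm $O(1/(\rho\lambda))$, so the running time is as claimed. ∎

## 4 Thresholds: Proof of Theorem 1.3

For independent cell noise, $\mu_x\le\mu=c$. Thus $\gamma\ge(1-c/n)^n-c/\rho$, which tends to $e^{-c}-c/\rho$. Part (a) follows from Theorem 1.2.

### 4.1 Computational Hardness

The *weight* of a vector is its number of nonzero entries. Call a subspace $\mathcal C\subseteq\mathbb R^n$ *$\beta$-separated* if it contains a vector $r\neq0$ of weight at most $\beta n$, and every vector of $\mathcal C\setminus\mathbb Rr$ has weight at least $(1-\beta)n$. Appendix B proves the following.

**Lemma 4.1 (Unique Sparse Vector).** *Fix $\beta\in(0,1/2)$. If a randomized polynomial-time algorithm finds the line $\mathbb Rr$ from a rational basis of any $\beta$-separated subspace, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof of Theorem 1.3(b).* Since $c(1-\rho)>\rho$, we can choose $\rho_1>\rho$ and then $\beta>0$ such that
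$$\rho_1(1-2\beta)\ge\rho,\qquad(1-\rho_1)\,c\,(1-c\beta/2)\ge\rho_1.\tag{7}$$
Let $\mathcal C\subseteq\mathbb R^n$ be $\beta$-separated. By repeating coordinates we may assume that $n$ is large. Let $R$ be the unknown support of $r$, and write $|R|=\beta'n$.

The reduction generates independent rows
$$\tilde z=a+\xi e_j .$$
Here $a$ is a combination of a rational basis of $\mathcal C^\perp$, with independent coefficients uniform in $\{1,\dots,\lceil1/(1-\rho)\rceil\}$. Independently, $\xi\sim\mathrm{Bernoulli}(\rho_1)$ and $j$ is uniform in $[n]$. We show that these rows have the law of a valid instance.

*The clean distribution.* Let $z=a+e_j$ if $\xi=1$ and $j\notin R$. Otherwise let $z=a$, and call the row *plain*. In both cases $r\cdot z=0$.

Let $v\notin\mathbb Rr$. If $v\notin\mathcal C$, then $v\cdot a$ takes each value with probability at most $1-\rho$. If $v\in\mathcal C$, then $v$ has at least $(1-2\beta)n$ nonzero entries outside $R$. In either case, using (7), $\Pr[v\cdot z\ne0]\ge\rho$.

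Take any column in $R$ as the label. The equation $r\cdot z=0$ expresses it as a linear function of the other columns. These covariates are $\rho$-spread, because a nonzero $v$ that vanishes on the label column is not a multiple of $r$. The coefficients have polynomial bit length, since $\mathbb Rr$ is the set of vectors in $\mathcal C$ that vanish outside $R$.

*The adversary.* A row is plain and has $S\cap R\ne\emptyset$ with probability at least
$$(1-\rho_1)(1-e^{-c\beta'})\ge\rho_1\beta',$$
by (7). The adversary acts on a random subset of these rows, of total probability exactly $\rho_1\beta'$. It adds $e_j$ for a uniform $j\in S\cap R$. By symmetry, this $j$ is uniform in $R$ and independent of $a$. The resulting row has exactly the law of $\tilde z$.

We run the learner with each column in turn as the label, and test whether its output gives a vector of $\mathcal C$ of weight at most $\beta n$. This finds $\mathbb Rr$, and Lemma 4.1 applies. ∎

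The adversary above changes just one cell in an $O(\beta)$ fraction of the rows. So if it could *choose* one cell in each of a random set of rows, the problem would be NP-hard at every constant row rate.

### 4.2 Identifiability

*Proof of Theorem 1.3(c).* The hypothesis gives $c<2\rho$, and so $c(1+c+4\rho)<2\rho$. Equivalently, $\Delta:=2\rho(1-2c)-c-c^2>0$.

For $w\ne w'$, let $a(w,w')$ be the fraction of observed rows fitted by $w$ but not by $w'$. Let $N(w,w')=|\{j:w_j\ne0=w'_j\}|$. Call $w$ *plausible* if
$$a(w,w')-a(w',w)+\eta N(w,w')>c/2\qquad\text{for all }w'\ne w .$$
At most one vector is plausible. Indeed, adding the inequalities for two such vectors gives $\eta d\ge\eta\,(N(w,w')+N(w',w))>c$, which is false.

We show that $w^*$ is plausible. Fix $w'\neq w^*$, and let $q=\Pr[(w^*-w')\cdot x\ne0]\ge\rho$. A row with $(w^*-w')\cdot x\ne0$ and $S=\emptyset$ counts toward $a(w^*,w')$. This event has probability at least $(1-c)q$.

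A row counts toward $a(w',w^*)$ only in one of the following events:

- $(w^*-w')\cdot x\ne0$ and $S\ne\emptyset$, which has probability at most $cq$;
- $|S|\ge2$, which has probability at most $c^2/2$;
- $S=\{j\}$ with $w^*_j\ne0=w'_j$, which has probability at most $\eta N(w^*,w')$.

As $w'$ varies, these events on $(z,S)$ and their unions form classes of VC dimension $O(d)$. With $O(d/\Delta^2)$ rows, with probability $9/10$, all their frequencies are within $\Delta/8$ of their probabilities. Then
$$a(w^*,w')-a(w',w^*)+\eta N(w^*,w')\ge(1-2c)\rho-\frac{c^2}2-\frac\Delta4=\frac c2+\frac\Delta4 .$$
The estimator outputs the plausible vector. ∎

### 4.3 Impossibility

**Proposition 4.2.** *Fix $\rho<1$, and suppose that one of the following holds:*

- *(i) $\alpha\le1/2$;*
- *(ii) $\rho<1/2$, and $[d]$ splits into sets $J,J'$ that each meet $S$ with probability at least $\rho/(1-\rho)$.*

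*Then, for every $m$, no estimator recovers $w^*$ from $m$ rows for all $\rho$-spread distributions, even with $b=O(\log(dm))$.*

*Proof.* In both cases $x_2,\dots,x_d$ are independent and uniform in $\{-Q,\dots,Q\}$. The coordinate $x_1$ is set so that $\sum_jx_j=t$, for an independent random variable $t$. We give two targets whose observed rows are i.i.d., with laws at total variation distance $O(1/Q)$. Taking $Q$ to be a large multiple of $m$ then proves the claim.

(i) Let $t$ be uniform in $\{-t_0,\dots,t_0\}$, where $t_0=\lceil1/(1-\rho)\rceil\le Q$. This distribution is $\rho$-spread. The targets are $\mathbf 1$ and $-\mathbf 1$, with labels $t$ and $-t$.

Any one cell suffices to convert a row of one target into a row of the other: negate the label, or subtract $2t$ from a covariate. The converted row is within distance $O(1/Q)$ of the other target's clean law. Since $\Pr[S\neq\emptyset]\ge1/2$, the adversary can convert each row with probability exactly $1/2$. Both targets then produce nearly the same equal mixture.

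(ii) Let $t\sim\mathrm{Bernoulli}(\rho)$. A nonzero multiple of $\mathbf 1$ is orthogonal to $x$ with probability $1-\rho$. Any other nonzero vector is orthogonal to $x$ with probability at most $1/(2Q+1)$. So this distribution is also $\rho$-spread.

The targets are $w=\mathbf 1_J$ and $w'=-\mathbf 1_{J'}$. They agree when $t=0$. Under $w$, take a row with $t=0$ and add $1$ to a cell in $J$. The result has $t=1$, is fitted by $w'$, and is within distance $O(1/Q)$ of the clean law of $w'$ given $t=1$. By hypothesis, the adversary can do this with total probability $\rho$. Under $w'$ it uses $J'$ in the same way.

In both cases the observed law is within $O(1/Q)$ of one mixture. It has weight $1-2\rho$ on rows with $t=0$, and weight $\rho$ on each target's rows with $t=1$. ∎

If $c\ge\ln2$, then $\alpha\le e^{-c}\le1/2$. If $\rho<1/2$ and $c>2\rho/(1-2\rho)$, split $[d]$ into nearly equal halves. Each meets $S$ with probability tending to $1-e^{-c/2}\ge c/(2+c)>\rho/(1-\rho)$. This proves Theorem 1.3(d).

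## 5 Conclusion

Exact regression under Massart noise does not require clean covariates. A learner that can sample the noise locations can bound their effect on radial isotropy and subtract it. For independent cell noise and small $\rho$, this attains the computational threshold, which lies a factor of two below the statistical one.

Two questions remain. For $\rho$ near $1$, we do not know the complexity when $0.567<c<\ln2$. For ReLUs, we do not know whether corrupted covariates in a constant fraction of the rows can be combined with a label noise rate close to $1/2$.

## A Omitted Proofs from Section 2

*Proof of Lemma 2.2.* We use two known results.

- For a class of $[0,1]$-valued functions of pseudo-dimension $V$, a sample of size $O(V\log(1/p)/(\theta^2p))$ gives $|\hat{\mathbb E}h-\mathbb Eh|\le\theta(\mathbb Eh+p)$ for all $h$, with probability $0.95$ [LLS01].
- Any $L$ polynomials of degree at most $D$ in $\ell\le L$ real variables have at most $(8eDL/\ell)^\ell$ sign patterns. This is Warren's bound; see [GJ95].

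It suffices to show that $V=O(n^2\log n)$. Treat the entries of $\Pi$ and $G^{-1}$, and the number $\omega=r^\top Gr$, as $2n^2+1$ variables.

For given $z$ and $T$, let $Z$ have columns $\Pi z$ and $\Pi e_j$ for $j\in T$. Put $\Gamma=Z^\top G^{-1}Z$ and $a=Z^\top r$, so that $a$ lies in the range of $\Gamma$. Let $\sigma_k$ denote the sum of the principal $k\times k$ minors, with $\sigma_0=1$. The rank of $\Gamma$ is the largest $k$ with $\sigma_k(\Gamma)\ne0$. For this $k$, the matrix determinant lemma on the range of $\Gamma$ gives
$$\omega\,g(z,T)=a^\top\Gamma^+a=\frac{\sigma_k(\Gamma+aa^\top)}{\sigma_k(\Gamma)}-1 .$$
So whether $g(z,T)$ exceeds a given threshold is determined by the signs of $O(n)$ polynomials of degree $O(n)$.

The conditions $z\in K$ and $z\in K+\mathbb Re_n$ need two more polynomials: $\|\Pi z\|^2$, and the Gram determinant of $\Pi z$ and $\Pi e_n$. There are $O(2^n)$ choices of $T$ and of the form of the function. Shattering $V$ points therefore requires $2^V\le O(2^n)\,(O(n^2V))^{2n^2+1}$, which gives $V=O(n^2\log n)$. ∎

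## B Omitted Proofs from Section 4

*Proof of Lemma 4.1.* We reduce from Subset Sum, with items $a_1,\dots,a_h$ and target $a_0$, where $h$ is large. Suppose a solution $\sigma^*\in\{0,1\}^h$ exists. We find a solution with inverse-polynomial probability. Solutions can be checked, so repetition puts Subset Sum in RP.

**Step 1: A random kernel.** Take a prime $p\in[(2h)^{12},2(2h)^{12}]$. Let $L=h(2hp)^{10}$ and $N=2hL\le p^{11}$. Index $N$ coordinates by $(i,\sigma,l)\in[h]\times\{0,1\}\times[L]$. Those with a given $i$ form a *block*. A *selector* is a $0/1$ vector with exactly one $1$ in each block, and it encodes a string in $\{0,1\}^h$.

Let $M$ be a $10h\times N$ matrix with independent entries, each the difference of two independent uniform elements of $\{0,\dots,p-1\}$. Modulo $p$, the entries are uniform.

Suppose that a set of $t$ coordinates supports a $k$-dimensional subspace of $\ker M$. Those columns have rank at most $t-k$ over $\mathbb R$, and hence also over $\mathbb F_p$. Take a union bound over the set and over $k$ linearly independent vectors in $\mathbb F_p^t$. The event has probability at most
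$$N^tp^{tk}p^{-10hk}\le p^{(11+k)t-10hk}.$$
Use $(k,t)=(1,\lfloor0.8h\rfloor)$ and $(2,\lfloor1.5h\rfloor)$. With probability $1-o(1)$, we obtain:

> $(\dagger)$ Every nonzero vector of $\ker M$ has weight more than $0.8h$, and every two-dimensional subspace of $\ker M$ has support larger than $1.5h$.

Next we show that $\ker M$ often contains a selector encoding $\sigma^*$. An entry of $M$ has characteristic function $\varphi\ge0$, taken with period $1$. So a sum of $k$ entries takes any given value with probability at most $q_k=\int_0^1\varphi^k$, with equality at zero. Counting the possible values gives $q_h\ge1/(2hp)$. Jensen's inequality gives $q_{h-o}\le q_h^{1-o/h}$.

If two selectors share $o$ ones, then a row of $M$ annihilates both with probability at most $q_hq_{h-o}\le q_h^{2-o/h}$. Let $Y$ count the selectors in $\ker M$ that encode $\sigma^*$. With $o\sim\mathrm{Binomial}(h,1/L)$,
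$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\mathbb E\,q_h^{-10o}\le\Big(1+\frac{(2hp)^{10}}L\Big)^h\le e .$$
Thus $Y>0$ with probability at least $1/e$.

**Step 2: A unique vector with gap $6/5$.** The isolation lemma [MVV87] says the following. If $N$ elements receive independent costs, uniform in $[2N]$, then any fixed nonempty family of subsets has a unique cheapest member with probability at least $1/2$.

Apply it to the selectors in $\ker M$ that encode solutions. Let $\omega$ be the cost vector, and guess the minimum cost $\omega_0\le2Nh$. Let $\mathcal C_0$ consist of the vectors $x\in\ker M$ whose block sums all equal a common value $t$ and which satisfy
$$\sum_{i,l}a_i\,x_{i,1,l}=a_0t,\qquad\omega\cdot x=\omega_0t .$$
With inverse-polynomial probability, $(\dagger)$ holds and $\mathcal C_0$ contains exactly one selector $x^*$. Assume this from now on.

Let $\mathcal C_1$ be the space of symmetric $N\times N$ matrices whose rows lie in $\mathcal C_0$ and which vanish at every pair of distinct coordinates from the same block. It contains $c_0=x^*x^{*\top}$, of weight $W=h^2$.

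A rank-one member is $\pm xx^\top$, where $x\in\mathcal C_0$ has at most one nonzero entry per block. The block sums are equal, so $x$ is a multiple of a selector, and hence of $x^*$. By $(\dagger)$, a member of rank at least two has more than $1.5h$ nonzero rows, each of weight more than $0.8h$.

So every vector of $\mathcal C_1\setminus\mathbb Rc_0$ has weight at least $6W/5$. In particular, it has at least $W/5$ nonzero entries outside the support of $c_0$.

**Step 3: Amplifying the gap.** Let $\mathcal C_k$ be the space of symmetric tensors in $\mathcal C_1^{\otimes k}$. It contains $c_0^{\otimes k}$, of weight $W^k$. We claim that for every constant $\Lambda$ there is a constant $k$ such that every $X\in\mathcal C_k\setminus\mathbb Rc_0^{\otimes k}$ has weight at least $\Lambda W^k$.

Extend $c_0$ to a basis $c_0,c_1,\dots$ of $\mathcal C_1$, and write $X=\sum_t\lambda_t\,c_{t_1}\otimes\dots\otimes c_{t_k}$.

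We use a counting fact that holds for every tensor in $\mathcal C_1^{\otimes k}$. Suppose that $\lambda_t\ne0$. Suppose also that, for each $l$, every vector of $\mathcal C_1$ with nonzero $c_{t_l}$-coefficient has at least $W_l$ nonzero entries in a set $\Omega_l$. Then $X$ has at least $\prod_lW_l$ nonzero entries in $\prod_l\Omega_l$.

To see this, consider the vector $\sum_i\lambda_{i,t_2,\dots,t_k}c_i$. It is nonzero at $W_1$ or more positions of $\Omega_1$. At each of them, the slice of $X$ has a nonzero $(t_2,\dots,t_k)$-coefficient, and induction on $k$ applies.

Now choose $t$ with $\lambda_t\ne0$ so that $J=\{l:t_l\ne0\}$ is as large as possible, and let $j=|J|\ge1$. We obtain two lower bounds on the weight of $X$.

- Let each $\Omega_l$ be the set of all coordinates. The fact gives weight at least $(6/5)^jW^k$.
- Restrict the modes in $J$ to the complement of the support of $c_0$, and the other modes to that support. By the maximality of $j$, only the terms with nonzero indices exactly on $J$ survive. They sum to $X_J\otimes c_0^{\otimes(k-j)}$ for some tensor $X_J$. The fact, applied to $X_J$, gives at least $5^{-j}W^k$ nonzero entries in this box. By symmetry, the same holds for all $\binom kj$ sets of size $j$, and their boxes are disjoint. So the weight is at least $\binom kj5^{-j}W^k$.

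Choose $j_0$ with $(6/5)^{j_0}\ge\Lambda$, and then $k>j_0$ with $k\,5^{-j_0}\ge\Lambda$. The first bound covers $j\ge j_0$ and the second covers $j<j_0$. This proves the claim.

**Step 4: Normalizing the weights.** Take $\Lambda=(4/\beta)\ln(4/\beta)$. Let $N'=N^{2k}$ and $t=\lfloor\beta N'/(2W^k)\rfloor$, so that $t\ge\beta N'/(4W^k)$. Define a random functional
$$\ell(v)=\sum_{j=1}^t\zeta_jv_{i_j},$$
with independent $i_j$ uniform in $[N']$ and $\zeta_j$ uniform in $[\lceil4/\beta\rceil]$.

The probability that $\ell(c_0^{\otimes k})\ne0$ is at most $\beta/2$, and at least a positive constant. For $v\in\mathcal C_k\setminus\mathbb Rc_0^{\otimes k}$,
$$\Pr[\ell(v)=0]\le e^{-\beta\Lambda/4}+\beta/4=\beta/2 .$$

As $v$ varies, the events $\{\ell:\ell(v)=0\}$ have VC dimension at most $N'$. Draw $n=\Theta(N'/\beta^2)$ independent functionals. With probability $0.9$, all the frequencies are within $\beta/2$ of their probabilities, and $c_0^{\otimes k}$ has a nonzero image.

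In that event, the map $v\mapsto(\ell_1(v),\dots,\ell_n(v))$ is injective on $\mathcal C_k$, and its image is $\beta$-separated. Since $k$ is constant, a rational basis of the image can be computed in polynomial time. Its sparse line determines $c_0^{\otimes k}$ up to scale, hence $x^*$, and hence a Subset Sum solution. ∎
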